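\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\wlo}{w_{\rm lo}}
\newcommand{\wup}{w_{\rm up}}
\newcommand{\av}[1]{\bigl\langle\!\bigl\langle #1\bigr\rangle\!\bigr\rangle}

\title{Block encoding of semiseparable matrices\\ with constant subnormalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We block encode an $N\times N$ one-pair semiseparable matrix, $N=2^n$, with real
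unit-norm generators. The only access to the matrix is through controlled calls
to two routines, and their inverses, that load real unit vectors within
$\varepsilon$ of the generators. For every $0<\delta\le1$, a circuit with
$O(\log(2/\delta))$ calls realizes a
$\bigl(\frac4\pi+\delta,\ n+O(\log\log(4/\delta)),\ \frac{16}{3\pi}\varepsilon\bigr)$-block
encoding, which is exact when $\varepsilon=0$. Twelve calls suffice for
subnormalization $\sqrt2$ with $n+3$ ancillas. This improves all three parameters
of the $(2\sqrt N,\,2n+2,\,2\sqrt2\,\varepsilon)$-block encoding of Antonioli,
Del Corso and Van Beeumen, and answers their question whether the factor
$\sqrt N$ can be removed. In the worst case over the generators, the constants
$4/\pi$ and $16/(3\pi)$ are best possible for large $N$ and small $\varepsilon$,
and an exact circuit that makes $q$ black-box calls needs at least $n-\log_2q$
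ancillas. For real unsymmetric one-pair matrices with $N\ge4$ and known generator
norms, twelve calls attain the optimal worst-case subnormalization exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum algorithm for a matrix problem usually receives its input as a block
encoding, a unitary that contains the matrix divided by a subnormalization factor
$\alpha$. The number of times the algorithm must run this unitary is typically
proportional to $\alpha$ \cite{GSLW}. A shallow circuit therefore gives an
efficient algorithm only if $\alpha$ is also small. Explicit circuits are known
for sparse matrices \cite{CLVY}, for matrices with repeated entries \cite{SCC},
and for hierarchical low-rank matrices \cite{NKL,TL}.

One-pair, or generator-representable, semiseparable matrices are the dense
matrices with entries $u_{\min(i,j)}v_{\max(i,j)}$. They include the inverses of
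irreducible symmetric tridiagonal matrices, and hence discrete Green's functions
of Sturm--Liouville problems \cite{GaKr,VVM}. Antonioli, Del Corso and Van
Beeumen \cite{ADV} showed how to encode such a matrix from state preparations of
$u$ and $v$ alone. For unit-norm generators of length $N=2^n$, loaded with error
$\varepsilon$, their main theorem gives a
$(2\sqrt N,\,2n+2,\,2\sqrt2\,\varepsilon)$-block encoding of polylogarithmic
depth. The matrix has norm $O(1)$, and they ask whether the factor $\sqrt N$ can
be avoided without factorizing it. The hierarchical method of Nguyen, Kiani and
Lloyd \cite{NKL} has subnormalization $O(\log N)$ on this class, but it needs
oracles for $O(N)$ pieces of the generators and for their norms
\cite[Section~7]{ADV}.

We show that the two state preparations suffice for constant subnormalization,
and we determine the best constant as $N\to\infty$. We assume, as in \cite{ADV},
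real unit-norm generators. Unlike the symmetric circuit of \cite{ADV}, we also run
the preparation circuits backwards and under the control of a qubit. Four calls
give $\alpha=2$, twelve give $\alpha=\sqrt2$, and $O(\log(2/\delta))$ give
$\alpha=4/\pi+\delta$. None of these circuits adds an error of its own. For fixed
$\delta$ the number of ancillas falls from $2n+2$ to $n+O(1)$, and the error bound
falls from $2\sqrt2\,\varepsilon\approx2.83\,\varepsilon$ to
$16\varepsilon/(3\pi)\approx1.70\,\varepsilon$. We prove matching worst-case
lower bounds for the three parameters. Those on $\alpha$ and on the ancillas
concern exact circuits that treat the preparations as black boxes.

The construction has two ingredients. The first is a circuit that prepares one
generator, compares two indices, and then unprepares the other generator. It
combines the encoding of Gram matrices \cite{GSLW} with inequality testing
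\cite{SLSB}. The second is a sum-of-squares identity for $I\pm\frac\pi4S$, whose
terms we assemble into an isometry and amplify. The general principle of
amplifying a sum-of-squares certificate to reach the optimal subnormalization
appears in \cite{MQSP}, for polynomials in commuting Hermitian operators, and
sums of squares are used for spectral amplification in \cite{KLBSR}. Our
contribution at this step is the certificate. It is uniform in the generators,
and the number of calls needed to implement it does not depend on $N$.

Section~\ref{sec:prelim} fixes the model and recalls some standard circuit
constructions. Section~\ref{sec:semisep} gives norm and perturbation bounds for
one-pair matrices, and Section~\ref{sec:BB} describes the building blocks. The
main theorem is stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:unsymm} treats the unsymmetric case, which also yields the
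circuits with four and twelve calls. Lower bounds are proved in
Section~\ref{sec:lower}. Section~\ref{sec:comparison} compares the results with
earlier encodings, and Section~\ref{sec:concl} lists open problems.

\section{Quantum computing preliminaries}\label{sec:prelim}

\paragraph{Notation}
Throughout, $N=2^n$ with $n\ge1$, and entries of vectors are numbered from $0$. We
write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for
the Frobenius norm, and $D_a$ for the diagonal matrix with diagonal $a$. The
symbol $[P]$ is $1$ if $P$ holds and $0$ otherwise. For a polynomial or power
series $f$, $\norm{f}_1$ is the sum of the moduli of its coefficients. This norm
is submultiplicative.

\paragraph{Gates}
The elementary gates are CNOT and arbitrary one-qubit unitaries, among them the
Hadamard gate $H$, the Pauli gate $Z$ and the real rotations $R_y(\theta)$. A NOT
gate with $k$ controls takes $O(k)$ elementary gates if one further qubit, in any
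state, can be borrowed \cite{Barenco}. Preparing a known real state of $k$ qubits
takes $O(2^k)$ gates, and so does an $R_y$ rotation whose angle is selected by $k$
qubits \cite{Mottonen}.

A \emph{routine} for a real unit vector $u$ is an $n$-qubit unitary $U_u$ with
$U_u\ket{0^n}=u$. Nothing is assumed about its other columns. A \emph{call} is an
application of $U_u$ or $U_u^\dagger$, possibly controlled by one qubit. All other
gates in our circuits are independent of the routines. A circuit can be
controlled without increasing the number of calls. This costs a constant factor
in the other gates, and one work qubit in which the two controls of a call are
combined.

\paragraph{Block encodings}
\begin{definition}
A unitary $U$ on $m+n$ qubits is an $(\alpha,m,\varepsilon)$-block encoding of an
$N\times N$ matrix $A$ if
$\norm{A-\alpha(\bra{0^m}\otimes I)U(\ket{0^m}\otimes I)}\le\varepsilon$.
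\end{definition}

We also need rectangular blocks. A \emph{coordinate subspace} is obtained by
requiring a given set of qubits, possibly empty, to be $\ket0$. Let $A$ map one
coordinate subspace, with projector $\Pi$, into another, with projector $\Pi'$. We
say that $U$ \emph{$\beta$-encodes} $A$ if $\Pi'U\Pi=A/\beta$. We freely add
qubits that are required to be $\ket0$ on both sides. The next three lemmas are
standard \cite{BCCKS,CKS,GSLW,LC}. We include short proofs because we need them in
exact form.

\begin{lemma}\label{lem:arith}
Let $A$ be $\beta$-encoded and $B$ be $\gamma$-encoded on the same $M$ qubits.
With $O(1)$ more qubits, $O(M)$ more gates, and at most one use of each circuit,
possibly controlled or inverted, one can encode:
\begin{enumerate}
\item $A^\dagger$ with factor $\beta$, and $A$ with any factor $\beta'\ge\beta$;
\item $BA$ with factor $\beta\gamma$, if the target of $A$ is the domain of $B$;
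\item $A\pm B$ with factor $\beta+\gamma$, and $\ket0\otimes A+\ket1\otimes B$ with
factor $\sqrt{\beta^2+\gamma^2}$, if $A$ and $B$ have the same domain and the same
target.
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse circuit encodes $A^\dagger$, and rotating an extra qubit increases the
factor. For the product, run the circuits in succession, and between them flip an
extra qubit if the state is outside the intermediate subspace. For item~3, rotate
an extra qubit and let it select the circuit, with the appropriate sign. If its
amplitudes are proportional to $(\sqrt\beta,\sqrt\gamma)$, undoing the rotation
gives the sum. If they are proportional to $(\beta,\gamma)$, leaving this qubit
free in the target gives the stacked map.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $V$ be a Hermitian unitary on $M$ qubits, $\Pi$ the projector onto a
coordinate subspace, and $F=\Pi V\Pi$. If $f\neq0$ is a real polynomial of degree
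at most $d$, with $d\ge2$, then $f(F)$ can be $\norm{f}_1$-encoded on that
subspace with $O(d)$ controlled uses of $V$, $O(\log d)$ more qubits and $O(dM)$
more gates.
\end{lemma}

\begin{proof}
Put $R=2\Pi-I$ and $W=RV$. The operator $(W+W^{-1})/2=(RV+VR)/2$ commutes with
$\Pi$ and restricts to $F$. Since $RWR=W^{-1}$, we have
$\Pi W^k\Pi=\Pi W^{-k}\Pi=T_k(F)$, where $T_k$ is the Chebyshev polynomial. The
relation $xT_k=(T_{k+1}+T_{|k-1|})/2$ shows that each monomial is a convex
combination of Chebyshev polynomials. Thus $f=\sum_{k\le d}f_kT_k$ with
$\sum|f_k|\le\norm{f}_1$. Form the linear combination $\sum f_kW^k$ with a
register holding $k$, whose $\ell$-th bit controls $W^{2^\ell}$.
\end{proof}

\begin{lemma}[Oblivious amplitude amplification]\label{lem:oaa}
Let $k\ge1$ and $\vartheta=\pi/(4k+2)$. Suppose that
$\Pi'U\Pi=\sin\vartheta\cdot\Phi$, where $\Phi^\dagger\Phi=\Pi$. Then
\[
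W=\bigl(U(2\Pi-I)U^\dagger(I-2\Pi')\bigr)^kU
\]
satisfies $W\Pi=\Phi$. The cases $k=1$ and $k=2$ apply to isometries encoded with
factors $2$ and $1+\sqrt5$, respectively.
\end{lemma}

\begin{proof}
For a unit vector $\xi=\Pi\xi$, write $U\xi=\sin\vartheta\,g+\cos\vartheta\,b$,
where $g=\Phi\xi$ and $\Pi'b=0$. Then $U\Pi U^\dagger g=\sin\vartheta\,U\xi$ and
$U\Pi U^\dagger U\xi=U\xi$. So, on the plane spanned by $g$ and $b$, the operator
$U(2\Pi-I)U^\dagger$ is the reflection fixing $U\xi$, while $I-2\Pi'$ is the
reflection fixing $b$. Their product is a rotation by $2\vartheta$ from $b$
towards $g$, and $(2k+1)\vartheta=\pi/2$.
\end{proof}

\section{Semiseparable matrices}\label{sec:semisep}

\begin{definition}
For $u,v\in\R^N$, the one-pair matrix $S=S(u,v)$ has entries
$S_{ij}=u_{\min(i,j)}v_{\max(i,j)}$.
\end{definition}

The map $(u,v)\mapsto S(u,v)$ is bilinear. For $0\le s\le1$ define the step
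function
\[
h_s(i,l)=[l<i]+s\,[l=i],
\]
and let $\Lambda$ be the matrix with entries $\Lambda_{il}=h_{1/2}(i,l)$. Then
$\Lambda_{il}+\Lambda_{li}=1$ and $S(u,v)=D_v\Lambda D_u+D_u\Lambda^TD_v$.
Consequently
\begin{equation}\label{eq:form}
\xi^TS(u,v)\,\xi=2\,v^TD_\xi\Lambda D_\xi\,u,\qquad \xi\in\R^N .
\end{equation}

Both constants in the main theorem come from the Volterra operator
$(\mathcal Vf)(x)=\int_0^xf$ on $L^2[0,1]$. Its singular values are
$2/((2k-1)\pi)$, $k=1,2,\dots$ \cite{GoKr}.

\begin{lemma}\label{lem:norm}
Let $u,v,\tilde u,\tilde v$ be real unit vectors with
$\norm{u-\tilde u}\le\varepsilon$ and $\norm{v-\tilde v}\le\varepsilon$. Then
\[
\norm{S(u,v)}\le\frac4\pi,\qquad
\norm{S(u,v)-S(\tilde u,\tilde v)}\le\frac{16}{3\pi}\,\varepsilon,\qquad
\norm{uv^T-\tilde u\tilde v^T}_F\le\sqrt2\,\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix a real unit vector $\xi$ and put $B=D_\xi\Lambda D_\xi$. Cut $[0,1]$ into
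consecutive intervals $I_i$ of lengths $\xi_i^2$. Let $\varphi_i$ be the indicator
of $I_i$ divided by $\xi_i$, or zero if $\xi_i=0$. The nonzero $\varphi_i$ are
orthonormal, and
$\langle\varphi_i,\mathcal V\varphi_l\rangle=\xi_i\Lambda_{il}\xi_l=B_{il}$. Hence
the two largest singular values of $B$ satisfy $\sigma_1\le2/\pi$ and
$\sigma_2\le2/(3\pi)$. The first bound follows from \eqref{eq:form}, since $S$ is
symmetric.

Let $\delta_u=u-\tilde u$ and $\bar u=(u+\tilde u)/2$, and define $\delta_v,\bar v$
likewise. Then
\[
\Delta:=uv^T-\tilde u\tilde v^T=\delta_u\bar v^T+\bar u\,\delta_v^T .
\]
The four original vectors have norm one, so $\delta_u\perp\bar u$ and
$\delta_v\perp\bar v$. Thus $\Delta$ has at most two nonzero singular values,
namely $\norm{\delta_u}\norm{\bar v}$ and $\norm{\bar u}\norm{\delta_v}$, and both
are at most $\varepsilon$. This gives the third bound. By \eqref{eq:form} and von
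Neumann's trace inequality,
\[
\bigl|\xi^T\bigl(S(u,v)-S(\tilde u,\tilde v)\bigr)\xi\bigr|
=2\,|\operatorname{tr}(B\Delta)|\le2(\sigma_1+\sigma_2)\,\varepsilon
\le\frac{16}{3\pi}\,\varepsilon . \qedhere
\]
\end{proof}

\section{Building blocks}\label{sec:BB}

The circuits use an $n$-qubit data register $\reg D$, an $n$-qubit copy register
$\reg C$, a label qubit $\reg b$ and a comparison qubit $\reg z$. The input vector
$\xi$ is in $\reg D$, and all other qubits start in $\ket0$.

\subsection{The comparator and its circuit}\label{sec:cmp}

The comparator maps $\ket i\ket l\ket z$ to $\ket i\ket l\ket{z\oplus[i<l]}$. It
takes $O(n)$ gates and no work qubits. Indeed, Takahashi, Tani and Kunihiro
\cite{TTK} add two $n$-bit integers in place with $O(n)$ gates and no ancillas,
adding the carry to a designated qubit. The carry of $(N-1-i)+l$ is $[i<l]$. After
recording it, we undo the addition modulo $N$ by running the $(n-1)$-bit adder
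backwards, together with one CNOT for the leading bits.

We also need a version that breaks ties with a prescribed weight. Let $Q\ge2$ be a
power of two. Let $s_k\in(0,1)$ and $\omega_k>0$, $0\le k<Q$, be the Gauss--Legendre
nodes and weights on $[0,1]$, so that
\begin{equation}\label{eq:gauss}
\sum_k\omega_k\,\phi(s_k)=\int_0^1\phi(s)\,ds
\qquad\text{for polynomials $\phi$ of degree at most }2Q-1 .
\end{equation}
A node register $\reg A$ of $\log_2Q$ qubits holds $k$. The \emph{weighted
comparator} rotates a coin qubit from $\ket0$ to
$\sqrt{s_k}\ket0+\sqrt{1-s_k}\ket1$, adds $[2i<2l+c]$ to $\reg z$, where $c$ is the
value of the coin, and undoes the rotation. The middle step is the $(n+1)$-bit
comparator, with a spare qubit in state $\ket0$ as the last bit of $2i$.

The weighted comparator is conjugate to a permutation of order two, so it is a
Hermitian unitary. It takes $O(n+Q)$ gates. For given $i,l,k$, its block with the
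coin and the spare qubit equal to $\ket0$ acts on $\reg z$ as
\begin{equation}\label{eq:soft}
h_{s_k}(i,l)\,I+\bigl(1-h_{s_k}(i,l)\bigr)\,\mathrm{NOT}.
\end{equation}

\subsection{The exchange circuit}\label{sec:exchange}

One rotation of $\reg b$ and two calls prepare, on $\reg C$ and $\reg b$, any state
$\cos\theta\ket{e}\ket0+\sin\theta\ket{e'}\ket1$ for which routines for $e$ and
$e'$ are given. Write this state as $\sum_i\ket i\ket{f_i}$, with $f_i\in\R^2$. Let
$a,a'$ be two more real unit vectors with given routines. The exchange circuit
$U_{\rm ex}$ consists of four steps.
\begin{enumerate}
\item Prepare $\sum_i\ket i_{\reg C}\ket{f_i}_{\reg b}$.
\item Add $[i<l]$ to $\reg z$, where $l$ is the index in $\reg D$.
\item Apply $U_a^\dagger$ to $\reg D$ if $\reg z=0$, and $U_{a'}^\dagger$ if $\reg z=1$.
\item Swap $\reg C$ and $\reg D$.
\end{enumerate}
It makes four calls and has $O(n)$ other gates.

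\begin{lemma}\label{lem:exchange}
On input $\xi\in\mathbb C^N$, the component of the output of $U_{\rm ex}$ with
$\reg C=0$ is
\[
\sum_i\ket i_{\reg D}\ket{f_i}_{\reg b}\ket{g_i}_{\reg z},\qquad
g_i=\Bigl(\sum_{l\le i}a_l\xi_l,\ \sum_{l>i}a'_l\xi_l\Bigr)^T .
\]
\end{lemma}

\begin{proof}
After step~2 the state is
$\sum_{i,l}\xi_l\ket l_{\reg D}\ket i_{\reg C}\ket{f_i}_{\reg b}\ket{[i<l]}_{\reg z}$.
Now use $\bra{0^n}U_a^\dagger\ket l=a_l$ and $\bra{0^n}U_{a'}^\dagger\ket l=a'_l$.
\end{proof}

\subsection{The operators $J$ and $K$ and their circuits}\label{sec:K}

For real unit vectors $u,v$, put
\[
p_i=\frac{u_i+v_i}2,\qquad r_i=\frac{u_i-v_i}2,\qquad
\mu_i=p_i^2+r_i^2=\frac{u_i^2+v_i^2}2,
\]
so that $\sum_i\mu_i=1$. For an input $\xi$ and $0\le s\le1$, define
\begin{equation}\label{eq:c}
c_i(s)=\sum_l\Bigl(h_s(i,l)\,u_l+\bigl(1-h_s(i,l)\bigr)v_l\Bigr)\xi_l .
\end{equation}
Let $\mathcal H$ be the coordinate subspace in which $\reg D,\reg A,\reg b$ are
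free and all other qubits are $\ket0$. Define two maps from the data space to
$\mathcal H$ by
\[
J\xi=\sum_{i,k}\sqrt{\omega_k}\,\xi_i\ket i\ket k\ket0,\qquad
K\xi=\sum_{i,k}\sqrt{\omega_k}\,c_i(s_k)\ket i\ket k\bigl(p_i\ket0+r_i\ket1\bigr).
\]

\begin{lemma}\label{lem:K}
The map $J$ can be $1$-encoded with $O(Q)$ gates. The map $K$ can be
$\sqrt2$-encoded with four calls and $O(n+Q)$ other gates.
\end{lemma}

\begin{proof}
To encode $J$, prepare $\sum_k\sqrt{\omega_k}\ket k$ in $\reg A$. To encode $K$,
do the same, and then run the exchange circuit with $f_i=(u_i,v_i)^T/\sqrt2$,
$a=u$ and $a'=v$, using the weighted comparator in step~2. By \eqref{eq:soft} and
the proof of Lemma~\ref{lem:exchange}, the component in which $\reg C$, the coin
and the spare qubit are zero has, for each $i$ and $k$, the vector
\[
\Bigl(\sum_lh_{s_k}(i,l)\,u_l\xi_l,\ \sum_l\bigl(1-h_{s_k}(i,l)\bigr)v_l\xi_l\Bigr)^T
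\]
in place of $g_i$. Finally apply $H$ to $\reg b$ and to $\reg z$. This turns $f_i$
into $(p_i,r_i)^T$ and leaves the amplitude $c_i(s_k)/\sqrt2$ on $\reg z=0$.
\end{proof}

\subsection{The operator $F$ and its circuit}\label{sec:F}

The last building block is the cumulative sum of the weights $\mu_l$, rescaled to
$[-1,1]$:
\begin{equation}\label{eq:F}
F_i(s)=\sum_l\mu_l\bigl(2h_s(i,l)-1\bigr).
\end{equation}
Let $F$ be the diagonal operator on $\mathcal H$ that multiplies
$\ket i\ket k\ket b$ by $F_i(s_k)$.

\begin{lemma}\label{lem:F}
The operator $F$ is $1$-encoded by a Hermitian unitary that makes four calls and
has $O(n+Q)$ other gates.
\end{lemma}

\begin{proof}
Let $P$ prepare $(\ket u\ket0+\ket v\ket1)/\sqrt2$ on $\reg C$ and a second label
qubit, and $(\ket0-\ket1)/\sqrt2$ on $\reg z$. Apply $P$, then the weighted
comparator with $i$ read from $\reg D$ and $l$ from $\reg C$, and then
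$P^\dagger$. This is a Hermitian unitary. The index $l$ has total weight $\mu_l$,
and \eqref{eq:soft} acts on the state of $\reg z$ as the scalar
$2h_{s_k}(i,l)-1$. Hence the block on $\mathcal H$ is $F$.
\end{proof}

\section{Block encoding of semiseparable matrices}\label{sec:main}

\begin{theorem}[Block encoding with constant subnormalization]\label{thm:main}
Let $N=2^n$ and $u,v\in\R^N$. Let $0<\delta\le1$ and
$L=\lceil\log_2(20/\delta)\rceil$. Suppose that
\begin{enumerate}
\item $\norm u=\norm v=1$;
\item the routines load real unit vectors $\tilde u,\tilde v$ with
$\norm{u-\tilde u}\le\varepsilon$ and $\norm{v-\tilde v}\le\varepsilon$.
\end{enumerate}
Then a circuit with $O(L)$ calls and $O(L(n+L))$ other elementary gates implements
a
\[
\Bigl(\frac4\pi+\delta,\ \ n+O(\log L),\ \ \frac{16}{3\pi}\,\varepsilon\Bigr)\text{-block encoding of }S(u,v).
\]
Its leading block is exactly $S(\tilde u,\tilde v)/(4/\pi+\delta)$, and the implied
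constants are absolute. If the routines are circuits of depth $O(\polylog N)$ and
$L=O(\polylog N)$, then the whole circuit has depth $O(\polylog N)$.
\end{theorem}

\subsection{Idea of the construction}

The exchange circuit already avoids the factor $\sqrt N$. The row and column
indices are both present between steps~1 and~3, so one comparison selects the
triangular part. The sum over the column index is then carried out by unpreparing
a unit vector, which costs nothing in subnormalization.

To reach the constant $4/\pi$ we need a proof of the inequality
$\norm S\le4/\pi$ that can be run as a circuit. Suppose that
$I\pm S/\alpha=A_\pm^\dagger A_\pm$. Stacking $A_+$ and $A_-$ and dividing by
$\sqrt2$ gives an isometry $\Phi$, and $\Phi^\dagger Z\Phi=S/\alpha$, where $Z$ acts
on the qubit that labels the two halves. An isometry can be amplified exactly.
Therefore a constant loss in encoding $A_\pm$ affects the number of calls but not
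$\alpha$.

We obtain the factors by completing a square with a solution of the Riccati
equation $t'=\frac\pi4(1+t^2)$, as in the classical proof of Wirtinger's
inequality. The solution is $t(x)=\tan(\pi x/4)$, and we evaluate it at the
operator $F$. Replacing the tangent by a polynomial leaves a small remainder. We
write that remainder as a square too, so that it increases $\alpha$ by $\delta$ and
causes no error.

\subsection{A sum-of-squares identity}

Let $\Omega$ be the gate $R_y(\pi)=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$
on the label qubit $\reg b$.

\begin{proposition}\label{prop:sos}
Let $u,v$ be real unit vectors. Let $t$ be a real polynomial with $t(-1)=-1$,
$t(1)=1$ and $\deg t\le Q-2$, and put $\rho=t'-\frac\pi4(1+t^2)$. Then
\[
I-\frac\pi4\,S(u,v)=G^TG+E,
\]
where
\[
G=J-\frac\pi4\bigl(I+t(F)\,\Omega\bigr)K,\qquad E=\frac\pi4\,K^T\rho(F)\,K .
\]
\end{proposition}

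\begin{proof}
Both sides are real symmetric, so it suffices to compare their quadratic forms at
$\xi\in\R^N$. Write $\av{\phi}=\sum_i\int_0^1\phi_i(s)\,ds$. Inside these brackets
we omit the index $i$, and $t,t'$ are evaluated at $F_i(s)$.

Since $\int_0^1h_s(i,l)\,ds=\Lambda_{il}=1-\Lambda_{li}$, definition \eqref{eq:c}
gives
\begin{align}
\av{2p\,\xi\,c}
&=\sum_{i,l}\xi_i\xi_l\,(u_i+v_i)(\Lambda_{il}u_l+\Lambda_{li}v_l)\notag\\
&=\xi^TS\xi+\tfrac12(u^T\xi)^2+\tfrac12(v^T\xi)^2.\label{eq:first}
\end{align}
The mixed terms give $\xi^TS\xi$. The other terms are evaluated by symmetrizing in
$i$ and $l$.

By \eqref{eq:c} and \eqref{eq:F}, the functions $c_i$ and $F_i$ are affine in $s$,
with derivatives $2r_i\xi_i$ and $2\mu_i$. They satisfy $c_i(1)=c_{i+1}(0)$ and
$F_i(1)=F_{i+1}(0)$, and their end values are
\[
c_0(0)=v^T\xi,\qquad c_{N-1}(1)=u^T\xi,\qquad F_0(0)=-1,\qquad F_{N-1}(1)=1 .
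\]
The integrals of $\frac d{ds}\bigl(t(F_i(s))\,c_i(s)^2\bigr)$ therefore telescope.
Using $t(\pm1)=\pm1$, we get
\[
\tfrac12(u^T\xi)^2+\tfrac12(v^T\xi)^2=\av{\mu\,t'c^2+2\,t\,r\,\xi\,c}.
\]
Substituting in \eqref{eq:first},
\begin{equation}\label{eq:second}
\xi^TS\xi=\av{2(p-tr)\,\xi\,c-\mu\,t'c^2}.
\end{equation}

Next, $(I+t\,\Omega)(p,r)^T=(p-tr,\ r+tp)^T$, and this vector has squared norm
$\mu(1+t^2)$. The sums over $k$ in $\norm{G\xi}^2$ and $\xi^TE\xi$ involve
polynomials in $s$ of degree at most $2\deg t+2\le2Q-2$. By \eqref{eq:gauss} they
equal the corresponding integrals, so
\begin{align*}
\norm{G\xi}^2&=\norm\xi^2-\frac\pi4\av{2(p-tr)\,\xi\,c}
+\frac{\pi^2}{16}\av{\mu(1+t^2)c^2},\\
\xi^TE\xi&=\frac\pi4\av{\mu\,t'c^2}-\frac{\pi^2}{16}\av{\mu(1+t^2)c^2}.
\end{align*}
By \eqref{eq:second}, their sum is $\norm\xi^2-\frac\pi4\xi^TS\xi$.
\end{proof}

\begin{lemma}\label{lem:tan}
For every integer $L\ge1$ there is a real polynomial $t$ of degree $2L-1$ with
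$t(\pm1)=\pm1$, $\norm t_1=1$ and
$\norm{t'-\frac\pi4(1+t^2)}_1\le10\cdot2^{-L}$.
\end{lemma}

\begin{proof}
The partial fraction expansion of the tangent gives
\[
\tau(x):=\tan\frac{\pi x}4=\frac2\pi\sum_{m=1,3,5,\dots}\frac{x}{m^2-x^2/4}
=\sum_{k\ge0}b_kx^{2k+1},\qquad
b_k=\frac2\pi\,4^{-k}\sum_{m=1,3,5,\dots}m^{-2k-2}.
\]
Hence $0<b_k\le\frac\pi44^{-k}$ and $\sum_kb_k=\tau(1)=1$. Put
$\kappa=\sum_{k\ge L}b_k$ and
\[
t(x)=\kappa x+\sum_{k<L}b_kx^{2k+1}.
\]
Then $t(\pm1)=\pm1$ and $\norm t_1=1$. The difference $g=t-\tau$ satisfies
$\norm g_1=2\kappa$ and $\norm{g'}_1=\kappa+\sum_{k\ge L}(2k+1)b_k$. Since
$\tau'=\frac\pi4(1+\tau^2)$, we have
$t'-\frac\pi4(1+t^2)=g'-\frac\pi4\,g\,(t+\tau)$. The norm of the right side is at
most
\[
\norm{g'}_1+\pi\kappa\le\frac\pi4\sum_{k\ge L}(2k+6)\,4^{-k}
=\frac\pi4\Bigl(\frac{8L}3+\frac{80}9\Bigr)4^{-L}\le10L\,4^{-L}\le10\cdot2^{-L}.
\qedhere
\]
\end{proof}

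\subsection{Assembly and proof of Theorem~\ref{thm:main}}

\begin{proof}
We construct an exact encoding of the one-pair matrix of the loaded vectors. The
error bound then follows from Lemma~\ref{lem:norm}. To simplify the notation we
call the loaded vectors $u,v$.

Take $t$ from Lemma~\ref{lem:tan}, so that $\norm\rho_1\le\delta/2$. Let $Q$ be the
least power of two with $Q\ge2L+1$. Put
\[
\eta=\frac{\pi\delta}4,\qquad \gamma=1+\frac\pi{\sqrt2}.
\]

\paragraph{Encoding the terms}
By Lemmas~\ref{lem:F} and~\ref{lem:poly}, we can $1$-encode $t(F)$ and
$(\delta/2)$-encode $\rho(F)$. Lemmas~\ref{lem:K} and~\ref{lem:arith} then give
encodings of $G$ and $E$ with factors
\[
1+\frac\pi4\cdot2\cdot\sqrt2=\gamma
\qquad\text{and}\qquad
\frac\pi4\cdot\sqrt2\cdot\frac\delta2\cdot\sqrt2=\eta .
\]
Pad the two circuits so that they act on the same $M=2n+O(\log L)$ qubits. Let
$\Pi$ be the projector onto the data space, and let $U_E$ be the circuit with
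$\Pi U_E\Pi=E/\eta$.

\paragraph{Absorbing the remainder}
Define a map from the data space into the full $M$-qubit space by
\[
\Gamma=\sqrt{\eta/2}\;(I+U_E)\,\Pi .
\]
Both $\Pi$ and $U_E\Pi$ are $1$-encoded as maps into the full space, so $\Gamma$
can be $\sqrt{2\eta}$-encoded. Because $U_E$ is unitary and $E$ is Hermitian, on
the data space we have
\[
\Gamma^\dagger\Gamma=\frac\eta2\,\Pi\,(2I+U_E+U_E^\dagger)\,\Pi=\eta I+E .
\]
Proposition~\ref{prop:sos} now gives
\begin{equation}\label{eq:exactsos}
G^\dagger G+\Gamma^\dagger\Gamma=(1+\eta)I-\frac\pi4S(u,v).
\end{equation}
The map $\Gamma$ may depend on the unspecified columns of the routines, but
\eqref{eq:exactsos} holds whatever they are.

\paragraph{Forming an isometry}
Compose $G$ with the inclusion of $\mathcal H$ into the full $M$-qubit space. The
inclusion is $1$-encoded by the empty circuit, so the composition is still
$\gamma$-encoded, and it has the same target as $\Gamma$. By
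Lemma~\ref{lem:arith}, the map $A_-=\ket0\otimes G+\ket1\otimes\Gamma$ can be
encoded with factor $\sqrt{\gamma^2+2\eta}$.

Let $A_+$ be the map obtained in the same way from the routines $U_u$ and $-U_v$.
Since $S(u,-v)=-S(u,v)$, equation \eqref{eq:exactsos} gives
$A_\pm^\dagger A_\pm=(1+\eta)I\pm\frac\pi4S(u,v)$. Define
\[
\Phi=\frac{\ket0\otimes A_++\ket1\otimes A_-}{\sqrt{2(1+\eta)}},
\]
and let $Z$ act on the new leading qubit. On the data space,
\begin{equation}\label{eq:Phi}
\Phi^\dagger\Phi=I,\qquad
\Phi^\dagger Z\,\Phi=\frac{\pi\,S(u,v)}{4(1+\eta)}=\frac{S(u,v)}{4/\pi+\delta}.
\end{equation}

\paragraph{Amplification}
By Lemma~\ref{lem:arith}, the isometry $\Phi$ can be encoded with factor
\[
\sqrt{\frac{\gamma^2+2\eta}{1+\eta}}\le\gamma<1+\sqrt5 ,
\]
where we used $\gamma^2\ge2$ and $\pi^2<10$. Raise the factor to exactly
$1+\sqrt5$ and apply Lemma~\ref{lem:oaa} with $k=2$. This gives a circuit $W$ that
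maps every data vector $\xi$, with all ancillas in $\ket0$, to $\Phi\xi$. By
\eqref{eq:Phi}, the leading block of
\[
U_{\rm BE}=W^\dagger Z\,W
\]
is $S(u,v)/(4/\pi+\delta)$.

\paragraph{Resources}
The polynomials $t$ and $\rho$ have degree less than $4L$, and $Q=O(L)$. Each of
the encodings of $t(F)$ and $\rho(F)$ therefore makes $O(L)$ calls and has
$O(L(n+L))$ other gates. The remaining steps combine these and the circuits of
Lemma~\ref{lem:K} a bounded number of times, and each step adds $O(1)$ qubits. The
ancillas are the copy register and $O(\log L)$ further qubits. Finally, a routine
of depth $D_{\rm sp}$ has at most $nD_{\rm sp}$ gates, so each call can be
implemented with $O(nD_{\rm sp})$ gates. This proves the assertion about the
depth.
\end{proof}

The rotation angles in this circuit depend only on $\delta$, so no classical
processing of the generators is required. For generators that are not normalized,
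bilinearity multiplies both $\alpha$ and the error by $\norm u\norm v$.

\section{The unsymmetric case}\label{sec:unsymm}

Let $u,v,x,y\in\R^N$ be nonzero and satisfy $u_iv_i=x_iy_i$ for all $i$. The
unsymmetric one-pair matrix $S=S(u,v,x,y)$ has entries $u_jv_i$ for $i\ge j$ and
$x_iy_j$ for $i<j$. Put
\[
\wlo=\norm u\norm v,\qquad \wup=\norm x\norm y,\qquad w=\sqrt{\wlo^2+\wup^2}.
\]
The encoding in \cite[Section~6]{ADV} has parameters
$\bigl(\sqrt N(\wlo+\wup),\,2n+2,\,2w\varepsilon\bigr)$. Here a two-term sum of
squares is enough to reach the optimal subnormalization.

\begin{theorem}\label{thm:unsym}
Suppose that $\wlo$ and $\wup$ are known, and that the routines load real unit
vectors within $\varepsilon$ of the four normalized generators. With $O(n)$ gates
besides the calls, one can implement
\begin{enumerate}
\item a $(\sqrt2\,w,\ n+2,\ \sqrt2\,w\varepsilon)$-block encoding of $S$ with four calls;
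\item a $(w,\ n+3,\ \sqrt2\,w\varepsilon)$-block encoding of $S$ with twelve calls.
\end{enumerate}
For $N\ge4$ and any positive $\wlo,\wup$, there are generators with $\norm S=w$.
Hence no smaller subnormalization works for all generators when $\varepsilon=0$.
\end{theorem}

\begin{proof}
Let $\tilde u,\tilde v,\tilde x,\tilde y$ be the loaded unit vectors. Let $\tilde S$
have entries $\wlo\tilde u_j\tilde v_i$ for $i\ge j$ and $\wup\tilde x_i\tilde y_j$
for $i<j$. The two triangular parts have disjoint supports, so the third bound of
Lemma~\ref{lem:norm} gives
$\norm{S-\tilde S}\le\norm{S-\tilde S}_F\le\sqrt2\,w\varepsilon$. We encode
$\tilde S$ exactly.

\paragraph{Four calls}
Run the exchange circuit with $f_i=(\wlo\tilde v_i,\ \wup\tilde x_i)^T/w$,
$a=\tilde u$ and $a'=\tilde y$. In the notation of Lemma~\ref{lem:exchange},
\[
f_{i,0}\,g_{i,0}+f_{i,1}\,g_{i,1}=(\tilde S\xi)_i/w .
\]
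Then apply a CNOT from $\reg b$ to $\reg z$, the gate $H$ on $\reg b$, and the same
CNOT again. These gates map $f\otimes g$ to a vector whose component with
$\reg z=0$ is
\begin{equation}\label{eq:bell}
\frac1{\sqrt2}\Bigl((f_0g_0+f_1g_1)\ket0_{\reg b}+(f_0g_1-f_1g_0)\ket1_{\reg b}\Bigr).
\end{equation}
The leading block of the resulting circuit is thus $\tilde S/(\sqrt2\,w)$, and its
ancillas are $\reg C,\reg b,\reg z$.

\paragraph{Twelve calls}
Let $\psi$ be the output of the preceding circuit on input $\xi$. Let $\Pi_0$
project onto $\reg C=0$, and let $\Pi_1$ project onto $\reg C=0$, $\reg z=0$. For
real $f$ and complex $g$,
\[
|f_0g_0+f_1g_1|^2+|f_0g_1-f_1g_0|^2=\norm f^2\norm g^2 .
\]
Together with \eqref{eq:bell}, this shows that
$\norm{\Pi_1\psi}^2=\frac12\norm{\Pi_0\psi}^2$ for every $\xi$. Therefore
\[
\Phi\xi=(I-\Pi_0)\psi+\sqrt2\,\Pi_1\psi
\]
defines an isometry, and its leading block is $\tilde S/w$.

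To $2$-encode $\Phi$, rotate one more qubit so that its amplitude on $\ket0$ is
$1/2$ on the range of $I-\Pi_0$, is $1/\sqrt2$ on the range of $\Pi_1$, and is zero
otherwise. Lemma~\ref{lem:oaa} with $k=1$ then implements $\Phi$ with three uses of
this circuit or its inverse. The controlled rotations and the reflections take
$O(n)$ gates with a qubit borrowed from $\reg D$.

\paragraph{Optimality}
Let $e_0,e_1,\dots$ be the standard basis, and take $u=\wlo e_0$, $v=e_1$,
$x=\wup e_1$, $y=e_2$. All products $u_iv_i$ and $x_iy_i$ vanish. The only nonzero
entries of $S$ are $S_{10}=\wlo$ and $S_{12}=\wup$, so $\norm S=w$.
\end{proof}

\begin{corollary}\label{cor:sym}
Under hypotheses 1 and 2 of Theorem~\ref{thm:main}, four calls give a
$\bigl(2,\,n+2,\,\frac{16}{3\pi}\varepsilon\bigr)$-block encoding of $S(u,v)$, and
twelve calls give a $\bigl(\sqrt2,\,n+3,\,\frac{16}{3\pi}\varepsilon\bigr)$-block
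encoding. Both circuits have $O(n)$ other gates.
\end{corollary}

\begin{proof}
Take $x=u$ and $y=v$, with the same routines. Then $w=\sqrt2$ and
$\tilde S=S(\tilde u,\tilde v)$, and Lemma~\ref{lem:norm} bounds the error.
\end{proof}

\section{Lower bounds}\label{sec:lower}

An \emph{exact scheme} is a circuit, made of calls and fixed gates, whose leading
block is $S(u,v)/\alpha$ for all real unit vectors $u,v$ and all routines for them.
The circuits of Theorem~\ref{thm:main} and Corollary~\ref{cor:sym} are exact
schemes, and so is the symmetric circuit of \cite{ADV}.

\begin{theorem}\label{thm:lower}
Let $N=2^n\ge2$.
\begin{enumerate}
\item Every exact scheme has
$\alpha\ge\frac1N\cot\frac\pi{4N}\ge\frac4\pi-\frac\pi{8N^2}$.
\item Every exact scheme with $m$ ancillas and $q$ calls has $m\ge n-\log_2q$.
\item There are real unit vectors $\tilde u,\tilde v$ with the following property.
For every $0<\varepsilon\le1$ and every $N\times N$ matrix $A$, some real unit
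vectors $u,v$ within $\varepsilon$ of $\tilde u,\tilde v$ satisfy
\[
\norm{S(u,v)-A}\ge(1-\varepsilon^2)\Bigl(\frac{16}{3\pi}-\frac\pi{2N^2}\Bigr)\varepsilon .
\]
\end{enumerate}
\end{theorem}

Item~3 bounds the worst-case error of any method that sees only the loaded vectors
or their routines. Ancilla lower bounds for exact encodings are known for other
tasks, such as products of block encodings \cite{VG}. Item~2 uses the fact that
$S$ can have full rank.

\begin{proof}
For $k=1,2$ put $\phi_k=(2k-1)\pi/(4N)$ and
\[
u^{(k)}_j=\sqrt{2/N}\,\cos\bigl((2j+1)\phi_k\bigr),\qquad
v^{(k)}_j=\sqrt{2/N}\,\sin\bigl((2j+1)\phi_k\bigr).
\]
These are the first two vectors of the discrete cosine and sine bases of type~IV.
Thus $u^{(1)},u^{(2)}$ are orthonormal, and so are $v^{(1)},v^{(2)}$. Averaging the
identity $\sum_{l<j}\cos((2l+1)\phi)=\sin(2j\phi)/(2\sin\phi)$ at $j$ and $j+1$
gives $\Lambda u^{(k)}=\frac12\cot\phi_k\;v^{(k)}$. Let $\xi$ be the constant unit
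vector. Then \eqref{eq:form} gives
\begin{equation}\label{eq:extremal}
\xi^TS(u^{(k)},v^{(k)})\,\xi=\frac1N\cot\phi_k
\ge\frac4{(2k-1)\pi}-\frac{(2k-1)\pi}{8N^2},
\end{equation}
since $\phi\cot\phi\ge\cos\phi\ge1-\phi^2/2$ for $0<\phi<\pi/2$. A block of a
unitary has norm at most one, so the case $k=1$ proves item~1.

For item~2, let $u$ be proportional to $(1,2,\dots,N)^T$ and let $v$ be constant.
Then $S(u,v)$ is a multiple of $(\min(i,j)+1)_{ij}$. This matrix is nonsingular,
being the product of the lower triangular matrix of ones and its transpose. Given
a routine $U_u$, the unitary $U_u(I-2\ket{0^n}\!\bra{0^n})$ is a routine for $-u$,
and the two differ by a matrix of rank one. Exchanging them changes each call, as
an operator on $n+m$ qubits, by a matrix of rank at most $2^m$. Exchanging the calls
one at a time shows that the whole circuit changes by a matrix of rank at most
$q2^m$. Its leading block changes by $-2S(u,v)/\alpha$, which has rank $N$. Hence
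$q2^m\ge N$.

For item~3, take $\tilde u=u^{(2)}$ and $\tilde v=v^{(1)}$. Choose
$\beta\in(0,\pi/3]$ with $2\sin(\beta/2)=\varepsilon$. The unit vectors
\[
u_\pm=\cos\beta\;u^{(2)}\pm\sin\beta\;u^{(1)},\qquad
v_\pm=\cos\beta\;v^{(1)}\pm\sin\beta\;v^{(2)}
\]
are at distance $\varepsilon$ from $\tilde u$ and $\tilde v$, respectively. By
bilinearity,
\[
S(u_+,v_+)-S(u_-,v_-)=2\sin\beta\cos\beta\,
\bigl(S(u^{(1)},v^{(1)})+S(u^{(2)},v^{(2)})\bigr).
\]
We have
$\sin\beta\cos\beta=\varepsilon\sqrt{1-\varepsilon^2/4}\,(1-\varepsilon^2/2)\ge\varepsilon(1-\varepsilon^2)$.
By \eqref{eq:extremal}, the norm of the difference is at least twice the claimed
bound. So $A$ is at least that far from one of the two matrices.
\end{proof}

The factor $\sqrt N$ in \cite{ADV} cannot be removed by changing only the gates
that follow the two state preparations.

\begin{proposition}\label{prop:forward}
Suppose that an exact scheme loads $u\otimes v$ into ancilla registers and then
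applies a fixed unitary. Then $\alpha\ge\sqrt N$.
\end{proposition}

\begin{proof}
There is a fixed contraction $B$ with $\alpha B(u\otimes v\otimes\xi)=S(u,v)\xi$
for all real unit vectors $u,v$ and all $\xi$. For every $j$ we have
$S(e_j,e_{N-1})e_j=e_{N-1}$. Thus $\alpha B$ maps
$\sum_je_j\otimes e_{N-1}\otimes e_j$, of norm $\sqrt N$, to a vector of norm $N$.
\end{proof}

\section{Comparison with other encodings}\label{sec:comparison}

Table~\ref{tab:comparison} lists the encodings that use only routines for the
generators. Both circuits of Corollary~\ref{cor:sym} have smaller subnormalization
and a smaller error bound than the circuit of \cite{ADV}, and no more ancillas, for
every $n\ge1$. The price is a constant factor in the number of calls, and the use
of controlled and inverse calls. These are available whenever the routines are
given as circuits.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
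\toprule
Construction & Subnormalization & Ancillas & Error & Calls\\
\midrule
\cite{ADV} & $2\sqrt N$ & $2n+2$ & $2\sqrt2\,\varepsilon$ & $2$\\
Corollary~\ref{cor:sym} & $2$ & $n+2$ & $16\varepsilon/(3\pi)$ & $4$\\
Corollary~\ref{cor:sym} & $\sqrt2$ & $n+3$ & $16\varepsilon/(3\pi)$ & $12$\\
Theorem~\ref{thm:main} & $4/\pi+\delta$ & $n+O(\log L)$ & $16\varepsilon/(3\pi)$ & $O(L)$\\
\bottomrule
\end{tabular}
\caption{Block encodings of $S(u,v)$ for real unit-norm generators, with
$L=\lceil\log_2(20/\delta)\rceil$.}
\label{tab:comparison}
\end{table}

Other methods need more information about the matrix or have larger
subnormalization. According to \cite[Section~7]{ADV}, an earlier encoding based on
a factorization has $\alpha=O(N^2)$, FABLE \cite{FABLE} has $\alpha=N$ with
$O(N^2)$ gates, and the hierarchical method \cite{NKL} has $\alpha=O(\log N)$. The
data structure encoding of \cite{CGJ} has $\alpha=\norm S_F\le\sqrt2$, but it
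assumes that every normalized row of $S$, and the vector of row norms, can be
prepared.

Uniform singular value amplification \cite{GSLW} lowers the subnormalization of
any encoding at the cost of an additional error $\varepsilon'$. Applied to the
circuit of \cite{ADV}, it reaches a constant with
$O(\sqrt N\log(1/\varepsilon'))$ calls. Applied to our four-call circuit, it
reaches $4/\pi+\delta$ with $O(\delta^{-1}\log(1/\varepsilon'))$ calls.
Theorem~\ref{thm:main} makes the dependence on $1/\delta$ logarithmic and has no
additional error.

Our optimality statements concern the worst case. For particular unit-norm
generators, $\norm S$ can be much smaller than one, and then $\alpha/\norm S$ is
large. This does not happen for the discretized Sturm--Liouville operators $A$ of
\cite[Sections~5.2 and~7]{ADV}, where $S=A^{-1}$ and
$\norm u\norm v=\Theta(\norm{A^{-1}})$. For that family, Corollary~\ref{cor:sym}
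encodes $A^{-1}$ with subnormalization $\Theta(\norm{A^{-1}})$ in a constant number
of calls, whatever the condition number.

\section{Conclusions}\label{sec:concl}

A one-pair matrix with real unit-norm generators can be block encoded with constant
subnormalization from controlled state preparations of the generators and their
inverses. For exact schemes, the best constant tends to $4/\pi$ as $N\to\infty$.
The best number of ancillas for a bounded number of calls is $n+O(1)$, and the best
worst-case error is asymptotic to $16\varepsilon/(3\pi)$ for large $N$ and small
$\varepsilon$.

Three questions remain. We do not know whether the $O(\log(2/\delta))$ calls of
Theorem~\ref{thm:main} are necessary. For a fixed $N$, there is a gap of order
$N^{-2}$ between $4/\pi$ and the lower bound of Theorem~\ref{thm:lower}. Finally,
the exchange circuit depends on global generators, so it does not directly apply
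to semiseparable matrices that have none.

\end{document}
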